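# Exact dominance in bootstrap prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging the maximum likelihood plug-in distribution is known to reduce its Kullback–Leibler risk by $\gamma(\omega)/N^2+o(N^{-2})$ at each fixed parameter value $\omega$. This does not imply dominance at any sample size, and dominance can fail for all large $N$. We show that the whole asymptotic improvement can nevertheless be obtained without a loss at any parameter value. We consider smooth identifiable models with parameter space diffeomorphic to $\mathbb R^m$, under moment conditions, a separation condition at infinity and a consistency condition. No invariance or sufficient statistic is needed. If $\gamma\not\equiv0$, there is a predictive distribution that agrees with the bootstrap to order $1/N$ and, for all large $N$, has a strictly better expected logarithmic score than the plug-in distribution at every $\omega$. More generally, a predictive distribution with a sufficiently uniform expansion of the usual form is dominated for all large $N$ unless that expansion is a Bayesian one. For unimodal likelihoods this applies to the nonparametric bootstrap itself, which is dominated whenever the maximum likelihood prior does not exist.

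*Keywords:* admissibility; bagging; bootstrap predictive distribution; information geometry; Kullback–Leibler divergence; maximum likelihood prior

## 1. Introduction

Let $x_1,\dots,x_{N+1}$ be independent with a common density from a model $\{p(x;\omega)\mid\omega\in U\}$. Having seen $x^N=(x_1,\dots,x_N)$, we choose a density $\hat p(x;x^N)$ for $x_{N+1}$. Its risk is

$$\mathrm E_\omega\log\frac{p(x_{N+1};\omega)}{\hat p(x_{N+1};x^N)}.$$

The simplest choice is the estimative distribution $p(x;\hat\omega)$, where $\hat\omega$ is the maximum likelihood estimator (MLE). Aitchison (1975) showed that in normal and gamma models it can be improved at every $\omega$. We ask how general this phenomenon is.

Earlier answers are of two kinds. The exact ones use special structure. Murray (1977) and Ng (1980) used invariance. For normal means, George *et al.* (2006) and Fourdrinier *et al.* (2011) constructed dominating densities, and Brown *et al.* (2008) proved a complete class theorem. Recent admissibility results treat gamma models (Komaki 2026; Li and Komaki 2026) and infinitely divisible location models (Takanashi and McAlinn 2026).

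The general answers are asymptotic. Komaki (1996) improved the estimative distribution by a shift orthogonal to the model. The parametric bootstrap predictive distribution of Harris (1989) performs this shift (Fushiki *et al.* 2004). Fushiki *et al.* (2005) proved the same for the nonparametric bootstrap predictive distribution, which is Breiman's (1996) bagging applied to $p(x;\hat\omega)$. In each case the risk falls by $\gamma(\omega)/N^2+o(N^{-2})$, with $\gamma\geq0$. However, the sample size at which the improvement begins depends on $\omega$. In Example 1 below, $\gamma\equiv1/4$, and yet for every large $N$ bagging increases the risk at some $\omega$.

We show that such asymptotic improvements can be made exact. Under the conditions of Section 2, if $\gamma$ is positive at one point, then for all large $N$ a single predictive distribution improves on the estimative distribution throughout $U$, and it retains the full improvement $\gamma/N^2$. The same method shows that a predictive distribution of the class defined there is dominated unless it is Bayesian to order $1/N$.

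The difficulty is that no expansion is available uniformly over $U$. We therefore change the prediction only when $\hat\omega$ lies in a bounded region. For distant $\omega$ this event is very rare, but the sign of the gain depends entirely on it. We control the sign by using the residual of a single observation, which still has the true distribution after the other observations have been fixed.

We use the notation of information geometry (Amari and Nagaoka 2000) and the summation convention. Write $\ell=\log p$, $\partial_a=\partial/\partial\omega^a$ and $s_a=\partial_a\ell$. Put

$$g_{ab}=\mathrm E(s_as_b),\qquad T_{abc}=\mathrm E(s_as_bs_c),\qquad \overset{\rm e}\Gamma_{ab,c}=\mathrm E(s_c\,\partial_a\partial_b\ell),\qquad \overset{\rm m}\Gamma_{ab,c}=\overset{\rm e}\Gamma_{ab,c}+T_{abc}.$$

Indices are raised with the inverse matrix $(g^{ab})$, and $\overset{\rm m}\Gamma{}^c=g^{ab}\overset{\rm m}\Gamma{}^c_{ab}$. The orthogonal shift is $pH/(2N)$, where

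$$H(x;\omega)=\frac{g^{ab}\partial_a\partial_bp-\overset{\rm m}\Gamma{}^c\partial_cp}{p},\qquad\text{and}\qquad \gamma(\omega)=\frac18\,\mathrm E_\omega H^2 .\tag{1}$$

The function $H$ is orthogonal to the constants and to the scores.

Section 2 gives the conditions and the class of predictive distributions. Section 3 derives the expansions. Section 4 proves the dominance theorems. Examples follow in Section 5 and a discussion in Section 6.

## 2. Predictive distributions and regularity conditions

The sample space is a standard Borel space with a $\sigma$-finite measure $\mathrm dx$. We take $U=\mathbb R^m$, which after reparametrization covers every open convex parameter set.

**(A1)** The model is identifiable, $p(x;\omega)$ is positive and infinitely differentiable in $\omega$, and $(g_{ab})$ is positive definite. For compact $K$, let $M_{K,j}(x)$ be the supremum over $K$ of the absolute values of the derivatives of $\ell$ of orders $1,\dots,j$. Every moment of every $M_{K,j}$ is bounded over $\omega\in K$. There is an increasing sequence $\mathcal B$ of sets of positive measure, exhausting the sample space, on each of which every $M_{K,4}$ is bounded.

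In Euclidean examples $\mathcal B$ is a sequence of balls. Condition (A1) permits differentiation under the integral sign, so the quantities of Section 1 and the means of bounded functions are smooth in $\omega$.

For $B\in\mathcal B$ and a bounded vector-valued statistic $Z(x)$, put

$$\pi(\omega)=\mathrm E_\omega\{Z(x)\mid x\in B\}.$$

**(A2)** For every compact $K$ there are a pair $(B,Z)$ and a compact $K'$ such that $\inf\{|\pi(\omega)-\pi(\omega')|:\omega\notin K',\ \omega'\in K\}>0$.

Thus distributions far out in the model do not imitate, on $B$, those indexed by $K$.

A *$B$-neighbour* of $x^N$ is a sample obtained by replacing at most $\log^2N$ observations lying in $B$ by points of $B$. A statement holds *stably* if, for each $B\in\mathcal B$, it holds for all $B$-neighbours of $x^N$ with probability $1-o(N^{-1})$, uniformly for $\omega$ in compact sets. Events defined by such quantifiers are universally measurable.

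**(A3)** For each $\varepsilon>0$, stably, the MLE exists and $|\hat\omega-\omega|\leq\varepsilon$.

We call the model *unimodal* if, for every sample, a strict local maximum point of the likelihood is its unique global maximum point. This holds if $\ell$ is concave in some parametrization. Lemma 1 shows that (A3) is then automatic.

**Definition.** Let $t\in\mathbb R$, let $\beta^a(\omega)$ be smooth, and put $\kappa=tH/2+\beta^as_a$. A sequence of predictive distributions $\hat p$ is *of type* $(t,\beta)$ if, for every bounded measurable $f$ and every $\varepsilon>0$, stably,

$$\left|\int f(x)\hat p(x;x^N)\,\mathrm dx-\int f(x)\Big\{1+\frac{\kappa(x;\hat\omega)}N\Big\}p(x;\hat\omega)\,\mathrm dx\right|\leq\frac\varepsilon N.\tag{2}$$

To such a sequence we attach the one-form

$$\lambda_a=g^{bc}\overset{\rm e}\Gamma_{ab,c}+g_{ab}\beta^b .$$

The expansion of a Bayesian predictive distribution has $t=1$, with $\lambda$ the gradient of the log prior density (Komaki 1996). We therefore call the type *Bayesian* if $(1-t)H\equiv0$ and $\lambda$ is a gradient. For $\beta=0$, the form $\lambda$ is a gradient exactly when the maximum likelihood prior of Hartigan (1998) exists.

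A *modification* of $\hat p$ is a density

$$q(x;x^N)=\hat p(x;x^N)\{1+u_N(x;x^N)/N\},\qquad |u_N|\leq N/2 .$$

Its *gain* is

$$G_N(\omega)=\mathrm E_\omega\log\{1+u_N(x_{N+1};x^N)/N\}.$$

We say that $q$ *dominates* $\hat p$ if $G_N(\omega)>0$ for every $\omega\in U$. When $\hat p$ has finite risk, $G_N$ is the difference of the two risks, so $\hat p$ is inadmissible. When the risk is infinite, $G_N$ is still the expected difference of the logarithmic scores. Altering $\hat p$ on samples that have no MLE, as one does to obtain finite risk in the Poisson model, does not change its type.

## 3. Asymptotic expansions

The letters $c$ and $C$ denote positive constants that do not depend on $N$.

### 3.1. Moments and stability of the maximum likelihood estimator

Put $\Delta=\hat\omega-\omega$ if the MLE exists and $|\hat\omega-\omega|\leq1$, and $\Delta=0$ otherwise. The moment formulae below are classical; we need them in a uniform form.

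**Lemma 1.** *Under (A1), a unimodal model satisfies (A3). Under (A1) and (A3), the following hold uniformly for $\omega$ in a compact set $K$.*

*(a) For each $B\in\mathcal B$ there is $C$ such that, with probability $1-o(N^{-1})$, any two $B$-neighbours of $x^N$ that differ in one place have MLEs within $C/N$ of each other.*

*(b) The vector $\sqrt N\Delta$ is asymptotically normal with mean zero and covariance $(g^{ab})$, and*

$$N\,\mathrm E\Delta^a\to-\tfrac12\overset{\rm m}\Gamma{}^a,\qquad N\,\mathrm E\Delta^a\Delta^b\to g^{ab},\qquad N\,\mathrm E|\Delta|^3\to0 .$$

**Proof.** Let $S_1,S_2,S_3$ be the centred sample means of the first three derivatives of $\ell$ at $\omega$, and let $S$ be the sum of their norms. By (A1), $\mathrm ES^j=O(N^{-j/2})$ for every $j$. Let $M$ be the envelope of the first four derivatives on the closed unit neighbourhood of $K$.

For any $\varepsilon'>0$, with probability $1-O(N^{-2})$, we have $S\leq\varepsilon'$ and the sample mean of $M$ is at most $C$. Passing to a $B$-neighbour changes these means by $O(N^{-1}\log^2N)$. Hence, for every neighbour, the averaged log-likelihood has Hessian at most $-cI$ on a ball of small fixed radius $\varepsilon$ about $\omega$. If $\varepsilon'$ is small enough, the ball contains exactly one stationary point, which is a strict local maximum. This proves the first assertion.

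Under (A3), this point is the MLE for all neighbours, outside an event of probability $o(N^{-1})$. Changing one observation within $B$ changes the averaged score by at most $C\sup_BM/N$. Strong concavity then gives (a).

On the same event $|\Delta|\leq CS$, and expansion of the likelihood equation gives

$$\Delta=g^{-1}S_1+g^{-1}S_2g^{-1}S_1+\tfrac12g^{-1}(\mathrm E\nabla^3\ell)(g^{-1}S_1,g^{-1}S_1)+O(S^3).\tag{3}$$

By Hölder's inequality, the exceptional event contributes $o(N^{-1})$ to each expectation needed. Now (b) follows from the central limit theorem and the identity

$$\mathrm E\,\partial_a\partial_b\partial_c\ell=-\overset{\rm e}\Gamma_{ab,c}-\overset{\rm e}\Gamma_{ac,b}-\overset{\rm e}\Gamma_{bc,a}-T_{abc}.\qquad\square$$

The bootstrap predictive distributions average $p(x;\hat\omega^*)$, where $\hat\omega^*$ is the MLE from a resample of size $N$. The parametric version resamples from $p(x;\hat\omega)$, and the nonparametric version from the empirical distribution. Any density may be used when an MLE does not exist.

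**Lemma 2.** *Assume (A1) and (A3). The estimative distribution $p(x;\hat\omega+\beta(\hat\omega)/N)$ is of type $(0,\beta)$. The parametric bootstrap predictive distribution is of type $(1,0)$. If the model is unimodal, so is the nonparametric one.*

**Proof.** Put $\phi(\omega)=\mathrm E_\omega f$, a bounded smooth function. The first assertion is Taylor's formula for $\phi$. Lemma 1(b) gives

$$\mathrm E_\omega\phi(\omega+\Delta)=\phi(\omega)+\frac{\mathrm E_\omega(fH)}{2N}+o(N^{-1})\tag{4}$$

locally uniformly. Evaluating this at $\hat\omega$ proves the second assertion.

For the third we follow Section 3 of Fushiki *et al.* (2005). Stably, any fixed number of empirical moments of $M$ are bounded. Also stably, the empirical means at $\hat\omega$ of the first three derivatives of $\ell$, and of their pairwise products, are within any given distance of their means under $p(x;\hat\omega)$. The empirical mean score at $\hat\omega$ is zero.

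The proof of Lemma 1 therefore applies to sampling from the empirical distribution, with $\hat\omega$ in place of $\omega$ and the observed information in place of $g$ in (3). Unimodality identifies the local maximum with $\hat\omega^*$. We obtain (4) at $\hat\omega$, with remainder $O(N^{-3/2})$ and with a coefficient of $1/N$ that is stably within any given distance of $\mathrm E_{\hat\omega}(fH)/2$. □

### 3.2. The asymptotic gain of a local perturbation

A *local perturbation* is a function

$$u(x;\omega)=1_B(x)\,\alpha(\omega)\cdot\{Z(x)-\pi(\omega)\},\tag{5}$$

where $\alpha$ is smooth and has compact support. Put $v_a=\mathrm E_\omega(us_a)$ and

$$\gamma_u(\omega)=\frac{1-t}2\,\mathrm E_\omega(uH)-(\partial_a+\lambda_a)v^a-\frac12\,\mathrm E_\omega u^2 .\tag{6}$$

Write $\hat\pi$ for the conditional mean of $Z$ given $B$ under $\hat p$.

**Lemma 3.** *Assume (A1) and (A3), and let $\hat p$ be of type $(t,\beta)$. Let $\mathcal F$ be an event, depending on $N$, on which $\hat\omega$ and $\hat\pi$ exist. Suppose that $P_\omega\{\mathcal F^c,\ \alpha(\hat\omega)\neq0\}=o(N^{-1})$ uniformly on a compact set $K$. Put*

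$$u'(x)=1_{\mathcal F}1_B(x)\,\alpha(\hat\omega)\cdot\{Z(x)-\hat\pi\}.\tag{7}$$

*Then, uniformly on $K$,*

$$Q_N:=N\,\mathrm Eu'(x_{N+1})-\tfrac12\,\mathrm Eu'(x_{N+1})^2\to\gamma_u,\qquad \mathrm E\{u'(x_{N+1})-u(x_{N+1};\omega)\}^2\to0 .$$

**Proof.** All the functions are bounded, so events of probability $o(N^{-1})$ may be ignored. The second limit follows from consistency. On $\mathcal F$,

$$\int u'(x)p(x;\omega)\,\mathrm dx=\int u(x;\hat\omega)p(x;\omega)\,\mathrm dx-P_\omega(B)\,\alpha(\hat\omega)\cdot\{\hat\pi-\pi(\hat\omega)\}.$$

Apply (2) to $1_B$ and $Z1_B$. It shows that $N$ times the expectation of the subtracted term tends to

$$\mathrm E(u\kappa)=\tfrac t2\,\mathrm E(uH)+\beta^av_a .$$

In the first term, expand $p(x;\omega)$ about $\hat\omega$. Since $u(x;\hat\omega)$ has mean zero under $p(x;\hat\omega)$, the result is

$$-\Delta^bv_b(\hat\omega)+\tfrac12\Delta^a\Delta^b\int u(x;\hat\omega)\,\partial_a\partial_bp(x;\hat\omega)\,\mathrm dx+O(|\Delta|^3).$$

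By Lemma 1(b) and (1), $N$ times its expectation tends to

$$\tfrac12\,\mathrm E(uH)+\overset{\rm m}\Gamma{}^bv_b-g^{ab}\partial_av_b .$$

The identity $\partial_ag_{bc}=\overset{\rm m}\Gamma_{ab,c}+\overset{\rm e}\Gamma_{ac,b}$ turns the last two terms into $-\partial_av^a-g^{bc}\overset{\rm e}\Gamma_{ab,c}v^a$. This gives (6). □

## 4. Risk evaluation

We first show that finitely many bounded statistics separate a ball from the rest of the model.

**Lemma 4.** *Assume (A1) and (A2). Given a local perturbation $u$ and $R>0$, the pair $(B,Z)$ in (5) can be chosen so that, for some $c_0>0$,*

$$|\pi(\omega)-\pi(\omega')|\geq c_0\min\{1,|\omega-\omega'|\}\qquad(\omega\in U,\ |\omega'|\leq R).\tag{8}$$

*Put $r(\omega)=\max\{R^2-|\omega|^2,-1\}$. There are a smooth vector function $\xi$ on $\{|\omega'|\leq R\}$ and a constant $A$ such that, with $d=\pi(\omega)-\pi(\omega')$,*

$$\xi(\omega')\cdot d+A|d|^2\geq r(\omega')-r(\omega)\qquad(\omega\in U,\ |\omega'|\leq R).\tag{9}$$

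**Proof.** Apply (A2) to $K=\{|\omega|\leq R\}$, obtaining a pair and a compact set $K'\supset K$.

Any two distinct parameter values are separated by the mean of a bounded function, and hence by its conditional mean given a large $B$. At each parameter value, truncated scores and a large $B$ give a conditional mean with invertible derivative. By compactness of $K'\times K'$, finitely many pairs $(B_i,Z_i)$ give a combined map $(\pi_i)$ that is bi-Lipschitz on $K'$. Add to this list the pair from (A2) and the pair defining $u$. The combined map then satisfies (8).

Let $B$ be the largest $B_i$, and let $Z$ consist of all the $Z_i1_{B_i}$ and $1_{B_i}$. Each $\pi_i$ is a bounded ratio of coordinates of $\pi$, whose denominator is bounded below on $K$. Therefore $|\pi_i(\omega)-\pi_i(\omega')|\leq C|d|$ for $\omega'\in K$, which proves (8). The function $u$ is a linear combination of coordinates of $Z$ with mean zero, so it retains the form (5).

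By (8), the derivative $D\pi$ has rank $m$ on $K$. Take $\xi(\omega')=2D\pi(D\pi^{\mathsf T}D\pi)^{-1}\omega'$. If $|\omega-\omega'|\leq1$, then

$$\xi\cdot d=2\omega'\cdot(\omega-\omega')+O(|\omega-\omega'|^2),\qquad r(\omega')-r(\omega)\leq2\omega'\cdot(\omega-\omega')+|\omega-\omega'|^2 .$$

By (8), this gives (9) for large $A$. If $|\omega-\omega'|>1$, then $|d|\geq c_0$ and the other terms in (9) are bounded, so a large $A$ again suffices. □

The next theorem converts an asymptotic improvement into an exact one.

**Theorem 5.** *Assume (A1)–(A3), and let $\hat p$ be of type $(t,\beta)$. Let $u$ be a local perturbation with $\gamma_u\geq0$ and $\gamma_u\not\equiv0$. For every compact $K$ and every $\varepsilon>0$, there are modifications of $\hat p$ and an integer $N_0$ such that, for $N\geq N_0$,*

$$G_N(\omega)>0\qquad\text{for every }\omega\in U,$$

*and, for $\omega\in K$,*

$$|N^2G_N(\omega)-\gamma_u(\omega)|\leq\varepsilon,\qquad\mathrm E_\omega\{u_N(x_{N+1};x^N)-u(x_{N+1};\omega)\}^2\leq\varepsilon.\tag{10}$$

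**Proof.** Translate the parameter so that $\gamma_u$ is positive on a closed ball $O$ centred at the origin. Choose $R$ so that $K$, $O$ and the support of $\alpha$ lie in $\{|\omega|\leq R-3\}$. Take $B,Z,c_0,r,\xi,A$ from Lemma 4. Two further constants, $k$ large and then $\delta$ small, are chosen below.

*Step 1: the construction.* Fix $x_0\in B$. Let $y$ be the first observation that lies in $B$, and let $\omega^\circ$ be the MLE after $y$ is replaced by $x_0$. Let $\mathcal E_0$ be the event that $y$ exists and that, *whatever value in $B$ is given to $y$*, both $\hat\omega$ and $\hat\pi$ exist and

$$|\hat\omega-\omega^\circ|+|\hat\pi-\pi(\omega^\circ)|\leq L/N.\tag{11}$$

By Lemma 1(a) and (2), we can fix $L$ so that, with probability $1-o(N^{-1})$ uniformly on $\{|\omega|\leq R+1\}$, the following holds: at least $n=\lfloor\log^2N\rfloor$ observations lie in $B$, and $\mathcal E_0$ occurs for all choices in $B$ of the first $n$ of them.

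Put $\rho=r(\omega^\circ)$ on $\mathcal E_0$ and $\rho=-1$ otherwise, and let

$$\mathcal E=\{\rho>0\},\qquad W=e^{k\rho}1_{\mathcal E}.$$

None of $\mathcal E_0,\omega^\circ,\rho,W$ depends on the value of $y$. Define

$$u''(x)=W\,1_B(x)\,\big[\xi(\omega^\circ)+A\{Z(y)-\pi(\omega^\circ)\}\big]\cdot\{Z(x)-\hat\pi\}.\tag{12}$$

Next, let $\mathcal F_1$ be the event that at least $n$ observations lie in $B$ and that $\mathcal E$ occurs for all choices in $B$ of the first $n$ of them. Fix $0<\eta\leq c_0/2$. Let $\mathcal F$ be the part of $\mathcal F_1$ on which the mean of $Z$ over these $n$ observations is within $\eta$ of the set $\{\pi(\omega'):|\omega'|\leq R-2\}$. Define $u'$ by (7) with this $\mathcal F$, and put

$$u_N=u'+\delta u'',\qquad0<\delta\leq e^{-kR^2}.$$

Both terms integrate to zero against $\hat p$, and both vanish unless $\mathcal E$ occurs and $x\in B$. Also $|u'|\leq C$, $|u''|\leq CW$ and $1_{\mathcal E}\leq W\leq e^{kR^2}$. Hence $|u_N|\leq C$, and $u_N$ defines a modification for large $N$.

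We have $P_0(\mathcal E)\to1$, and the distributions in the model are equivalent. Thus, once $N$ is large, $\mathrm E_\omega W>0$ for every $\omega$.

*Step 2: an inequality valid for every $\omega$.* Condition on the position of $y$ and on the values of all other observations in $x^N$. Then $y$ has distribution $P_\omega(\cdot\mid B)$, and $W$ and $\omega^\circ$ are fixed. Integrate (12) over $x_{N+1}$, replace $\hat\pi$ by $\pi(\omega^\circ)$ using (11), and then integrate over $y$. With $d=\pi(\omega)-\pi(\omega^\circ)$, we obtain

$$\mathrm E_\omega u''(x_{N+1})=P_\omega(B)\,\mathrm E_\omega\big[W\{\xi(\omega^\circ)\cdot d+A|d|^2+O(N^{-1})\}\big].\tag{13}$$

The constant in the remainder does not depend on $\omega$, $k$ or $\delta$. Put

$$\Psi_N(\omega)=\frac{N\,\mathrm E_\omega[W\{\rho-r(\omega)\}]}{\mathrm E_\omega W}.$$

By (9), $N\,\mathrm E_\omega u''\geq P_\omega(B)\,\mathrm E_\omega W\,(\Psi_N-C)$.

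Now use $|\log(1+z)-z+z^2/2|\leq|z|^3$ for $|z|\leq1/2$. When $N\geq1/\delta$, each of $\delta\,\mathrm E|u'u''|$, $\delta^2\mathrm E(u'')^2$ and $N^{-1}\mathrm E|u_N|^3$ is at most $C\delta P_\omega(B)\mathrm E_\omega W$. Consequently

$$N^2G_N(\omega)\geq Q_N(\omega)+\delta\,P_\omega(B)\,\mathrm E_\omega W\,\{\Psi_N(\omega)-C_1\}\qquad(\omega\in U),\tag{14}$$

where $C_1>0$ does not depend on $\omega$, $k$ or $\delta$.

*Step 3: the choice of $k$.* We show that, for a suitable $k$, a constant $C_2$ and all large $N$,

$$\Psi_N\geq C_1+1\ \text{ on }U\setminus O,\qquad\Psi_N\geq-C_2\ \text{ on }O.\tag{15}$$

If $r(\omega)\leq-(C_1+1)/N$, the first inequality is immediate, because $W$ vanishes unless $\rho>0$.

The remaining $\omega$ lie in $\{|\omega|\leq R+1\}$ and satisfy $r(\omega)>-1/2$ for large $N$. For them, (11) and Lemma 1(b) give $\mathrm E_\omega\rho\geq r(\omega)-C_2/N$, with $C_2$ independent of $k$. Therefore

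$$\Psi_N(\omega)\geq\frac{N\operatorname{cov}_\omega(W,\rho)}{\mathrm E_\omega W}-C_2 .$$

If $(\tilde W,\tilde\rho)$ is an independent copy of $(W,\rho)$, then

$$\operatorname{cov}(W,\rho)=\tfrac12\,\mathrm E(W-\tilde W)(\rho-\tilde\rho).$$

The integrand is nonnegative, since $W$ is a nondecreasing function of $\rho$. This proves the bound on $O$.

For the remaining $\omega$ outside $O$, the variable $\sqrt N\{\rho-r(\omega)\}$ is uniformly asymptotically normal. Its limiting variance $4\omega^{\mathsf T}g^{-1}\omega$ is bounded above and away from zero. Hence, with probability at least some $c_1>0$ independent of $k$,

$$\sqrt N\{\rho-r(\omega)\}\in[3,4],\qquad\sqrt N\{\tilde\rho-r(\omega)\}\in[1,2].$$

For large $N$, both $\rho$ and $\tilde\rho$ are positive on this event, and the integrand is at least $ke^{kr(\omega)}/N$. For fixed $k$ and large $N$ we also have $\mathrm E_\omega W\leq\mathrm E_\omega e^{k\rho}\leq2e^{kr(\omega)}$. Thus $\Psi_N\geq c_1k/4-C_2$. Taking $k=4(C_1+C_2+1)/c_1$ proves (15).

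*Step 4: the region $|\omega|\geq R-1$.* By (8), $\pi(\omega)$ is at distance at least $c_0$ from $\{\pi(\omega'):|\omega'|\leq R-2\}$. Condition on the positions of the first $n$ observations in $B$ and on all other values. This determines whether $\mathcal F_1$ occurs, and leaves those $n$ observations independent with distribution $P_\omega(\cdot\mid B)$. Hoeffding's inequality gives

$$P_\omega(\mathcal F)\leq Ce^{-cn}P_\omega(\mathcal F_1)\leq Ce^{-cn}\,\mathrm E_\omega W.$$

Since $Ne^{-cn}\to0$, we have $|Q_N|\leq o(1)P_\omega(B)\mathrm E_\omega W$, uniformly over this unbounded region. By (14) and (15),

$$N^2G_N(\omega)\geq\{\delta-o(1)\}\,P_\omega(B)\,\mathrm E_\omega W>0$$

for all large $N$, simultaneously for all such $\omega$.

*Step 5: the region $|\omega|\leq R-1$.* If $|\omega|\leq R-2$, then $P_\omega(\mathcal F^c)=o(N^{-1})$, by the choice of $L$, (A3) and Hoeffding's inequality. If $R-2\leq|\omega|\leq R-1$, then $P_\omega\{\alpha(\hat\omega)\neq0\}=o(N^{-1})$. Lemma 3 therefore gives $Q_N\to\gamma_u$ uniformly on the region.

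On this region $P_\omega(B)\mathrm E_\omega W\geq c$ for large $N$. Outside $O$, (14) and (15) give $N^2G_N\geq c\delta-o(1)$. On $O$ they give

$$N^2G_N\geq\min_O\gamma_u-\delta e^{kR^2}(C_1+C_2)-o(1).$$

For small $\delta$, both bounds are eventually positive. Together with Step 4, this proves dominance.

It remains to prove (10). For $\omega\in K$, the function

$$\omega'\mapsto e^{kr(\omega')}1\{r(\omega')>0\}\{\xi(\omega')\cdot d+A|d|^2\}$$

is bounded, is smooth on the unit ball about $\omega$, and vanishes at $\omega$. By (11), (13) and Lemma 1(b), $N\,\mathrm E_\omega u''$ is bounded on $K$. Hence $N^2G_N=\gamma_u+O(\delta)+o(1)$ on $K$, where the constant in $O(\delta)$ may depend on $k$. Also $|u_N-u'|=O(\delta)$. A sufficiently small $\delta$ and Lemma 3 give (10). □

We can now prove the main result.

**Theorem 6.** *Assume (A1)–(A3), and let $\hat p$ be of type $(t,\beta)$. If the type is not Bayesian, then for all sufficiently large $N$ there is a modification that dominates $\hat p$.*

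*If $(1-t)H\not\equiv0$, the dominating modifications can be chosen so that, uniformly on compact sets,*

$$N^2G_N(\omega)\to(1-t)^2\gamma(\omega),\qquad\mathrm E_\omega\Big\{u_N(x_{N+1};x^N)-\frac{1-t}2H(x_{N+1};\omega)\Big\}^2\to0 .\tag{16}$$

**Proof.** Suppose first that $h=(1-t)H/2$ is not identically zero. Choose finite partitions of the sets in $\mathcal B$ so that the spaces $\mathcal S_j$ spanned by the indicators of their cells increase, and so that the cells generate the $\sigma$-field. Then $\bigcup_j\mathcal S_j$ is dense in every $L^2(P_\omega)$.

Let $h_j(\cdot;\omega)$ be the projection of $h$ onto the part of $\mathcal S_j$ that is orthogonal to $1,s_1,\dots,s_m$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Hence $h_j\to h$ in $L^2(P_\omega)$.

On a given compact set, the $m+1$ orthogonality constraints on $\mathcal S_j$ are linearly independent for all large $j$. The coefficients of $h_j$ are then smooth there. Since $\mathrm E_\omega h_j^2$ increases to the continuous function $\mathrm E_\omega h^2$, Dini's theorem makes the convergence uniform on that set.

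Let $0\leq\chi\leq1$ be smooth with compact support, and equal to one on a given compact set $K$ that contains a point where $h\neq0$. For large $j$, the function $u=\chi h_j$ is a local perturbation with $v=0$, and

$$\gamma_u=(\chi-\chi^2/2)\,\mathrm E_\omega h_j^2\geq0 .$$

On $K$, this tends uniformly to $\mathrm E_\omega h^2/2=(1-t)^2\gamma$ as $j\to\infty$. Thus Theorem 5 applies. For each $i$ it provides modifications that, for all $N\geq N_i$, dominate $\hat p$ and make both errors in (16) at most $1/i$ on $\{|\omega|\leq i\}$. Take the $N_i$ strictly increasing, and use the $i$th construction for $N_i\leq N<N_{i+1}$. This proves dominance and (16).

Suppose now that $(1-t)H\equiv0$ and that $\lambda$ is not a gradient. Since $U=\mathbb R^m$, the matrix $F_{ab}=\partial_a\lambda_b-\partial_b\lambda_a$ is nonzero somewhere. Choose a smooth $\chi\not\equiv0$ with compact support in $\{F\neq0\}$. With $D_a=\partial_a+\lambda_a$, put

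$$v^a=-\sum_bD_b(\chi^2F_{ab}).$$

The commutator $D_aD_b-D_bD_a$ is multiplication by $F_{ab}$, so

$$-D_av^a=\tfrac12\chi^2\sum_{a,b}F_{ab}^2\geq c\chi^2,\qquad|v|\leq C|\chi|.$$

For large $j$, let $u(\cdot;\omega)$ be the element of $\mathcal S_j$ of least norm with $\mathrm E_\omega u=0$ and $\mathrm E_\omega(us_a)=v_a$. It is a local perturbation, and $\mathrm E_\omega u^2\leq C\chi^2$. By (6),

$$\gamma_{\tau u}\geq(c\tau-C\tau^2)\chi^2\qquad(\tau>0).$$

Theorem 5 applies to $\tau u$ for small $\tau$. □

Combining Theorem 6 with Lemma 2 gives the results for bootstrap prediction.

**Corollary 7.** *Assume (A1)–(A3).*

*(a) Suppose that $\gamma\not\equiv0$. For all large $N$, the estimative distribution is dominated by a density*

$$p(x;\hat\omega)\Big\{1+\frac{H+o(1)}{2N}\Big\},$$

*where $o(1)$ is in mean square. The gain is $\gamma/N^2+o(N^{-2})$, locally uniformly. The same holds with $\hat\omega$ replaced by $\hat\omega+\beta(\hat\omega)/N$ for any smooth $\beta$.*

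*(b) Suppose that the maximum likelihood prior does not exist. Then the parametric bootstrap predictive distribution is dominated for all large $N$. If the model is unimodal, so is the nonparametric one.*

## 5. Examples

**Example 1** *A positive normal mean.* Consider $N(\omega,1)$ with $\omega>0$, and estimate $\omega$ by $\bar x_+=\max(\bar x,0)$. Conditions (A1)–(A3) hold in the parameter $\log\omega$, and $\gamma\equiv1/4$. We show that bagging itself does not dominate.

Let $\mathrm E^*$ denote expectation over nonparametric resamples, and put $\tau=\mathrm E^*\bar x^*_+$. Apply the inequality $D(P\|Q)\geq\mathrm E_Pf-\log\mathrm E_Qe^f$ with $f(x)=-\tau x$. Since $e^{-z}\leq1-z+z^2/2$ for $z\geq0$, the bootstrap predictive distribution $p^*$ satisfies

$$D\{N(0,1)\,\|\,p^*\}\geq\tfrac12\tau^2\{1-\mathrm E^*(\bar x_+^*)^2\}.$$

Let $Y,Y'$ be independent standard normal variables. At $\omega=0$, $\sqrt N\tau$ converges in distribution to $\mathrm E\{(Y+Y')_+\mid Y\}$, which strictly exceeds $Y_+$. The factor in braces tends to one in probability. By Fatou's lemma, the lower limit of $N$ times the risk of $p^*$ exceeds $\mathrm EY_+^2/2=1/4$. The estimative distribution has risk exactly $1/(4N)$ there.

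For fixed $N$, the risk of $p^*$ is lower semicontinuous in $\omega$ and the estimative risk is continuous. Hence, for every large $N$, bagging is worse at some $\omega>0$, by an amount of order at least $1/N$. The density in Corollary 7(a) has the same pointwise gain $1/(4N^2)+o(N^{-2})$ as bagging, and is better than the estimative distribution at every $\omega>0$.

**Example 2** *Exponential families.* A minimal regular exponential family $p(x;\theta)=\exp\{\theta\cdot x-\psi(\theta)\}$, with base measure $\nu$, satisfies (A1) and is unimodal. For a large ball $B$, the map $\theta\mapsto\mathrm E_\theta(x\mid B)$ extends to a homeomorphism of the whole Euclidean space onto an open set. This gives (A2). Conditions (A1) and (A2) pass to every smoothly embedded subfamily.

For the full family, $\gamma\not\equiv0$ whenever the support $S$ of $\nu$ is infinite. To see this, use the mean $\mu$ as parameter, let $\Sigma$ be the covariance matrix, and put $V=\det\Sigma$. Then

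$$H=(x-\mu)^{\mathsf T}\Sigma^{-1}(x-\mu)-m-(x-\mu)\cdot\nabla_\mu\log V=(x-\mu)\cdot\nabla_\mu\log(p/V)-m.$$

Suppose that $H\equiv0$. Then $S$ lies on an ellipsoid, so it is compact and we may take $\nu$ to be a probability measure. Fix $\mu$, and for $x\in S$ and $0<\tau\leq1$ put $\mu_\tau=x+\tau(\mu-x)$. The second expression for $H$ gives

$$p(x;\mu_\tau)=p(x;\mu)\,\frac{V(\mu_\tau)}{\tau^mV(\mu)}.$$

The first shows that $y\mapsto(y-x)^{\mathsf T}\Sigma(\mu)^{-1}(y-x)$ agrees on $S$ with an affine function vanishing at $x$. Hence $\mathrm E_{\mu_\tau}|y-x|^2\leq C\tau$ and $V(\mu_\tau)\leq C\tau^m$. It follows that $\log p(x;\mu_\tau)\leq C$, uniformly in $x$ and $\tau$.

The divergence $f(\tau)=D(P_{\mu_\tau}\|\nu)$ satisfies $f-\tau f'=\log p(x;\mu_\tau)$. Integrating $(f/\tau)'\geq-C/\tau^2$ gives $f(\tau)\leq f(1)+C$. As $\tau\to0$, $P_{\mu_\tau}$ converges weakly to the point mass at $x$. Lower semicontinuity yields $\nu(\{x\})\geq e^{-f(1)-C}$ for every $x\in S$, so $S$ is finite.

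Corollary 7(a) therefore covers every minimal regular exponential family with infinite support. It also covers the curved family $N(\omega,\omega^2)$, $\omega>0$, whose log-likelihood is concave in $1/\omega$. Fushiki *et al.* (2005) computed $\gamma=3/4$, $19/27$ and $1/4$ for $N(\mu,\sigma^2)$, $N(\omega,\omega^2)$ and the Poisson model. Each of these gains is attained with exact dominance.

**Example 3** *Location families.* Let $p(x;\omega)=f(x-\omega)$ on the line, where $f$ is positive and smooth, $(\log f)''<0$, and all derivatives of $\log f$ have at most polynomial growth. The logistic density is an instance that is not an exponential family.

Condition (A1) holds and the model is unimodal. The likelihood ratio is strictly monotone, so $\mathrm E_\omega(x\mid B)$ is strictly increasing in $\omega$, which gives (A2). If $H$ vanished, $f''$ would be a constant multiple of $f'$, which is impossible for a density on the line. Thus Corollary 7(a) applies.

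**Example 4** *A model in which the bootstrap is dominated.* Let an observation have three independent components: a normal variable with mean $\omega^1$ and variance one, a Poisson variable with mean $\exp(\omega^2)$, and an exponential variable with rate $\exp(\omega^1+\omega^2)$. The superscripts are indices.

This is an embedded subfamily of a regular exponential family with concave log-likelihood, so (A1)–(A3) hold. Only the third component contributes to the e-connection, and $\overset{\rm e}\Gamma_{ab,c}=1$ for all indices. With $z=\exp(\omega^2)$ and $\beta=0$,

$$(g_{ab})=\begin{pmatrix}2&1\\1&1+z\end{pmatrix},\qquad\lambda_1=\lambda_2=\frac{1+z}{1+2z}.$$

Since $\partial_1\lambda_2\neq\partial_2\lambda_1$, the maximum likelihood prior does not exist. Both bootstrap predictive distributions are dominated for all large $N$.

## 6. Discussion

Under (A1)–(A3), a sequence of type $(t,\beta)$ with finite risk can be admissible for infinitely many $N$ only if its type is Bayesian. The exception cannot be removed. In the multinomial model, Laplace's rule is both an estimative distribution with a shifted estimator and an admissible Bayesian predictive distribution. We do not claim a converse. For instance, in the Cauchy location–scale model the estimative distribution has Bayesian type, and Theorem 6 says nothing about it.

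Differential expressions such as (6) are familiar from Brown's (1979) heuristic method and from second-order admissibility (Ghosh and Sinha 1981). The role of the gradient condition in such inequalities goes back at least to Brown (1988), and the exponential weight $W$ is modelled on the barrier in Hopf's lemma. The step that makes the comparison exact is the term $Z(y)-\pi(\omega^\circ)$ in (12). It produces the square $|d|^2$ in (13) under any sampling distribution.

For this reason the construction in Theorem 5 also gives some protection against misspecification. Given $\eta'>0$, take $\eta\leq\eta'/2$, and enlarge $A$ so that $\xi\cdot d+A|d|^2\geq1$ whenever $|d|\geq\eta'$. Then (13) and Step 4 show that, for all large $N$, the gain is nonnegative under every distribution whose conditional mean of $Z$ on $B$ is at least $\eta'$ away from $\{\pi(\omega):|\omega|\leq R\}$. Improvement under all distributions is impossible in general. The density $N(\bar x,1)$ is the flat-prior predictive distribution for the model $N(\omega,N/(N+1))$, in which it is admissible (Brown *et al.* 2008).

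The results extend to regression with a known covariate distribution, provided the joint model satisfies the hypotheses. One applies Corollary 7 to the joint model and uses the conditional density of the dominating rule. By the chain rule for Kullback–Leibler divergence, this can only increase the gain.

The modifications depend on the order of the observations. When $\hat p$ is symmetric, averaging over orderings removes this dependence without reducing the gain, by concavity of the logarithm. The proof gives no useful numerical value for $N_0$. Finding simple dominating corrections for moderate sample sizes remains open.

## References

Aitchison, J. (1975) Goodness of prediction fit. *Biometrika*, **62**, 547–554.

Amari, S. and Nagaoka, H. (2000) *Methods of Information Geometry*. AMS and Oxford University Press.

Breiman, L. (1996) Bagging predictors. *Machine Learning*, **24**, 123–140.

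Brown, L.D. (1979) A heuristic method for determining admissibility of estimators – with applications. *Ann. Statist.*, **7**, 960–994.

Brown, L.D. (1988) The differential inequality of a statistical estimation problem. In S.S. Gupta and J.O. Berger (eds), *Statistical Decision Theory and Related Topics IV*, Vol. 1. New York: Springer-Verlag.

Brown, L.D., George, E.I. and Xu, X. (2008) Admissible predictive density estimation. *Ann. Statist.*, **36**, 1156–1170.

Fourdrinier, D., Marchand, É., Righi, A. and Strawderman, W.E. (2011) On improved predictive density estimation with parametric constraints. *Electron. J. Statist.*, **5**, 172–191.

Fushiki, T., Komaki, F. and Aihara, K. (2004) On parametric bootstrapping and Bayesian prediction. *Scand. J. Statist.*, **31**, 403–416.

Fushiki, T., Komaki, F. and Aihara, K. (2005) Nonparametric bootstrap prediction. *Bernoulli*, **11**, 293–307.

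George, E.I., Liang, F. and Xu, X. (2006) Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.*, **34**, 78–91.

Ghosh, J.K. and Sinha, B.K. (1981) A necessary and sufficient condition for second order admissibility with applications to Berkson's bioassay problem. *Ann. Statist.*, **9**, 1334–1338.

Harris, I.R. (1989) Predictive fit for natural exponential families. *Biometrika*, **76**, 675–684.

Hartigan, J.A. (1998) The maximum likelihood prior. *Ann. Statist.*, **26**, 2083–2103.

Komaki, F. (1996) On asymptotic properties of predictive distributions. *Biometrika*, **83**, 299–313.

Komaki, F. (2026) Bayesian prediction in gamma models: admissibility and infinitesimal prediction. arXiv:2606.18700.

Li, X. and Komaki, F. (2026) Markov potential priors and admissibility for prediction in gamma models. arXiv:2611.19374.

Murray, G.D. (1977) A note on the estimation of probability density functions. *Biometrika*, **64**, 150–152.

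Ng, V.M. (1980) On the estimation of parametric density functions. *Biometrika*, **67**, 505–506.

Takanashi, K. and McAlinn, K. (2026) An entropy-energy identity for predictive Kullback–Leibler regret in infinitely divisible location models. arXiv:2605.27253.
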